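# Two-convexity is the threshold for full convergence of the proximal point method in multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far quasiconvexity can be weakened in the full convergence theorem of Bento, Cruz Neto, López, Soubeyran and Souza for the multiobjective proximal point method. For a $C^2$ objective on $\mathbb R^n$, $n\ge3$, with nonzero gradient, let $\kappa$ be the sum of the two smallest principal curvatures of its level set. If $\kappa<0$ at one interior feasible point, we construct a convex, coercive $C^1$ second objective and a proximal sequence whose cluster points fill an arc. Conversely, a proximal sequence converges if it has a cluster point near which each objective is either quasiconvex or has $\kappa>0$. In $\mathbb R^3$, the threshold is therefore mean convexity. Both behaviors occur in the boundary case.

**Keywords** Proximal method · multiobjective optimization · quasiconvexity · two-convexity · counterexample · compromise problem

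## 1 Introduction

Consider a locally Lipschitz map $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, to be minimized over a nonempty closed convex set $\mathcal D$. We write $y\preceq z$ if $z-y\in\mathbb R^m_+$, and $y\prec z$ if $z-y\in\mathbb R^m_{++}$. The proximal point method of Bonnel et al. [10] moves from $x^k$ to a weakly Pareto point of a quadratic regularization of $F$ on

$$\Omega_k=\{x\in\mathcal D: F(x)\preceq F(x^k)\}.$$

Convergence of the whole sequence was proved for convex problems in [10], and for scalarized versions of the method on quasiconvex problems in [2,7]. Bento et al. [6] allowed $\Omega_k$ to be nonconvex. They proved that cluster points are Pareto critical for locally Lipschitz objectives [6, Theorem 3], but their full convergence result [6, Theorem 4] still requires every objective to be quasiconvex. The later work [5], based on limiting subgradients, assumes pseudoconvexity for this purpose. In scalar optimization, the usual substitute for convexity is the Kurdyka–Łojasiewicz inequality [3]. It can fail even for convex functions [8].

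Some hypothesis is needed, since specially designed smooth functions have spiraling descent trajectories [1,16]. Such examples do not tell us *which* nonconvex objectives can be admitted alongside the quasiconvex ones. We show that the answer depends on the sum $\kappa_g$ of the two smallest principal curvatures of the level sets of the objective $g$.

Our first result extends [6, Theorem 4]. Any number of quasiconvex objectives can be combined with any number of $C^2$ objectives having nonzero gradient and $\kappa_g>0$. These hypotheses are needed only near one cluster point, and convergence holds for all proximal parameters (Theorem 2). In the plane, no curvature condition is needed.

Our second result shows that this extension is sharp. For *every* $C^2$ function $g$ with $\kappa_g<0$ at an interior point of $\mathcal D$, there is a convex function $f$ such that the method for $(f,g)$ has a bounded nonconvergent sequence (Theorem 3). This sequence is generated by the max-scalarization of [7] with constant parameters, and every scalarized subproblem has a unique solution.

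For example, take

$$g(x)=x_1^2+x_2^2-cx_3^2,\qquad x\in\mathbb R^3.$$

This function is quasiconvex only for $c\le0$. Nevertheless, for every $c<1$, all bounded proximal sequences converge, whichever quasiconvex objectives accompany $g$. For every $c>1$, one convex companion can destroy convergence.

Two-convexity is well known in geometric analysis [13,14]. We know of no earlier connection with the convergence of proximal methods. Two of our tools have close precedents. Lemma 2 adapts the width argument for self-contracted curves [11,15], in the relaxed form given in [12]. Proposition 2 uses the idea, exploited in [8,9], that rapidly decreasing values can turn prescribed geometry into a convex function.

Section 2 contains definitions and auxiliary results, and Section 3 describes the method. Section 4 proves the two theorems and their consequences. Section 5 records what remains open.

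## 2 Multiobjective Optimization

Throughout, $n\ge2$. We denote by $B[x,r]$ the closed ball and by $d_S$ the distance to a set $S$. A point $x\in\Omega$ is *weakly Pareto* for $F$ on $\Omega$ if no $y\in\Omega$ has $F(y)\prec F(x)$. The set of these points is denoted by $\operatorname{argmin}_w\{F(x):x\in\Omega\}$. A point $x\in\mathcal D$ is *Pareto critical* if, for each $y\in\mathcal D$, at least one Clarke derivative $f_i^\circ(x;y-x)$ is nonnegative.

A quadratic form $Q$, or its symmetric matrix, is *2-positive* if $Q(u)+Q(v)>0$ for all orthonormal $u,v$. Equivalently, its two smallest eigenvalues have positive sum. These forms constitute an open convex cone.

If $n\ge3$, $g$ is $C^2$ near $p$ and $\nabla g(p)\ne0$, set

$$\kappa_g(p)=\min_{u,v}\frac{\langle\nabla^2g(p)u,u\rangle+\langle\nabla^2g(p)v,v\rangle}{\|\nabla g(p)\|},$$

where $u,v$ range over the orthonormal pairs orthogonal to $\nabla g(p)$. This is the sum of the two smallest principal curvatures of the level set through $p$.

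**Definition 1** A function $f$ is *strictly 2-quasiconvex at $p$* if there is a $C^2$ function $h$ near $p$, with $\nabla^2h(p)$ 2-positive, such that

$$f(y)\le f(x)\iff h(y)\le h(x)\qquad\text{for all }x,y\text{ near }p.$$

The definition allows $p$ to be a critical point of $f$, or a point of nondifferentiability.

**Lemma 1** *Let $g$ be $C^2$ near $p$, with $\nabla g(p)\neq0$. If $n=2$, or if $n\ge3$ and $\kappa_g(p)>0$, then $g$ is strictly 2-quasiconvex at $p$.*

*Proof* For $M>0$, the Hessian of $e^{Mg}$ at $p$ is a positive multiple of $\nabla^2g(p)+M\nabla g(p)\nabla g(p)^\top$. Suppose that it is never 2-positive. As $M\to\infty$, orthonormal pairs witnessing this accumulate at a pair orthogonal to $\nabla g(p)$. This is impossible for $n=2$, and gives $\kappa_g(p)\le0$ for $n\ge3$. □

In the next lemma, an induction on the number of points reduces a condition on single steps to the metric condition studied in [12].

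**Lemma 2** *There are $L,\delta>0$, depending only on $n$ and satisfying $\delta L\le1/4$, with the following property. If $y_0,\dots,y_N\in\mathbb R^n$ satisfy*

$$\|y_{k+1}-y_k\|\le\|y_l-y_k\|,\qquad \|y_l-y_{k+1}\|\le\|y_l-y_k\|+\delta\|y_{k+1}-y_k\| \tag{1}$$

*for all $k<l$, then $\sum_{k<N}\|y_{k+1}-y_k\|\le L\|y_N-y_0\|$.*

*Proof* Put $\omega=(2n+2)^{-1/2}$ and fix a finite $\omega/2$-net $\mathcal N$ of the unit sphere. Set $L=4|\mathcal N|/\omega$ and $\delta=\omega^2/L$. We use induction on $N$, the case $N=0$ being trivial.

Let $i<j<l\le N$. Sum the second inequality in (1) and apply the induction hypothesis to $y_i,\dots,y_j$. This gives

$$\|y_l-y_j\|\le\|y_l-y_i\|+\omega^2\|y_j-y_i\|. \tag{2}$$

Squaring yields $\langle y_j-y_i,y_l-y_i\rangle\ge-\omega^2\|y_j-y_i\|\|y_l-y_i\|$.

Fix $i$ with $y_{i+1}\ne y_i$. Let $w$ be the point of least norm in the convex hull of the unit vectors $u_l=(y_l-y_i)/\|y_l-y_i\|$, $l>i$. It is a convex combination of at most $n+1$ of them, so

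$$\|w\|^2\ge\frac1{n+1}-\omega^2=\omega^2.$$

Since $\langle w,u_l\rangle\ge\|w\|^2$, some $e\in\mathcal N$ satisfies

$$\langle e,y_l-y_i\rangle\ge\tfrac\omega2\|y_l-y_i\|\ge\tfrac\omega2\|y_{i+1}-y_i\|\qquad(l>i).$$

Hence $W_i=\sum_{e\in\mathcal N}\min_{l\ge i}\langle e,y_l\rangle$ satisfies $W_{i+1}-W_i\ge\frac\omega2\|y_{i+1}-y_i\|$ for every $i<N$.

Finally, (2) with $i=0$, $l=N$ and the triangle inequality give $\|y_N-y_j\|\le2\|y_N-y_0\|$ for all $j$. Thus $W_N-W_0\le2|\mathcal N|\|y_N-y_0\|$, which completes the induction. □

We also use the following extension theorem of Azagra and Mudarra [4, Theorem 1.10].

**Theorem 1** *Let $K\subset\mathbb R^n$ be compact, let $f:K\to\mathbb R$, and let $G:K\to\mathbb R^n$ be continuous. Suppose that*

$$f(x)\ge f(y)+\langle G(y),x-y\rangle\qquad(x,y\in K),$$

*and that equality implies $G(x)=G(y)$. Then $f$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient on $K$ is $G$.*

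## 3 The proximal point method

### 3.1 Compromise problem

In the model of [6], $f_i(x)$ measures how far agent $i$ falls short of an ideal payoff under the joint decision $x$. The set $\Omega_k$ consists of the decisions that leave no agent worse off. Distance functions are the motivating objectives there.

In these terms, our question is which agents can join an arbitrary group with convex preferences without preventing it from settling on a decision. Following the final section of [6], we call a move *worthwhile* if the gain of each agent covers that agent's cost of change. Here the cost is the proximal term.

### 3.2 The algorithm

Let $\lambda_k>0$ and $\varepsilon^k\in\mathbb R^m_{++}$, with $\|\varepsilon^k\|=1$, and put

$$F_k(x)=F(x)+\frac{\lambda_k}2\|x-x^k\|^2\varepsilon^k.$$

**Algorithm 1** ([6,10])

*Initialization:* Fix $x^0\in\mathcal D$.

*Stopping rule:* Once an iterate is Pareto critical, keep the sequence constant.

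*Iterative step:* Otherwise choose $x^{k+1}\in\operatorname{argmin}_w\{F_k(x):x\in\Omega_k\}$.

**Proposition 1** *Let $\Gamma$ be the cluster set of a sequence generated by Algorithm 1. Then $F$ is constant on $\Gamma$, and $\Gamma\subset\Omega_{k+1}\subset\Omega_k$. Moreover,*

$$\|x^{k+1}-x^k\|\le\|z-x^k\|\qquad\text{for all }z\in\Omega_{k+1}. \tag{3}$$

*Proof* The first assertions follow from continuity of $F$ and monotonicity of $F(x^k)$. A point $z$ violating (3) would lie in $\Omega_k$ and satisfy $F_k(z)\prec F_k(x^{k+1})$. □

## 4 Convergence Analysis

### 4.1 Two-convex case

**Theorem 2** *Let $\{x^k\}$ be generated by Algorithm 1 and have a cluster point $\hat x$. Suppose that each $f_i$ is either quasiconvex on a ball around $\hat x$ or strictly 2-quasiconvex at $\hat x$. Then $x^k\to\hat x$. If $\{\lambda_k\}$ is bounded, then $\hat x$ is Pareto critical.*

*Proof* Suppose that the sequence does not converge. We show that its cluster set contains an arc along which the iterates travel infinitely often. We then show that they cannot pass a point where this arc is differentiable.

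**Step 1 (Feasible directions)** Let $J$ index the objectives that are strictly 2-quasiconvex at $\hat x$, and let $h_j$, $j\in J$, be given by Definition 1. Choose $B=B[\hat x,R]$ so small that the equivalences in that definition hold on $B$ and the other objectives are quasiconvex on $B$. Shrinking $B$ further, Taylor's formula gives 2-positive forms $Q_j$ with

$$h_j(z)\ge h_j(y)+\langle\nabla h_j(y),z-y\rangle+Q_j(z-y)\qquad(y,z\in B). \tag{4}$$

The sets

$$C_k=\{x\in\mathcal D\cap B:f_i(x)\le f_i(x^k)\text{ for }i\notin J\},\qquad C=\bigcap_kC_k$$

are convex and contain $\Gamma\cap B$.

Suppose that $y=x^{k+1}\in B$, and let $w$ be a nonnegative combination of vectors in $C_{k+1}-y$. Then

$$\langle\nabla h_j(y),w\rangle<0\ \text{ for all }j\in J\quad\Longrightarrow\quad\langle y-x^k,w\rangle\ge0. \tag{5}$$

Indeed, $y+tw\in\Omega_{k+1}$ for small $t>0$, so (3) applies.

In particular, take $z_\pm\in\Gamma\cap B$ and write $z_\pm=c\pm\ell$. Averaging (4) over these two points gives $\langle\nabla h_j(y),c-y\rangle\le-Q_j(c-y)-Q_j(\ell)$. Therefore

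$$Q_j(c-y)+Q_j(\ell)>0\ \text{ for all }j\in J\quad\Longrightarrow\quad\langle y-x^k,c-y\rangle\ge0. \tag{6}$$

The conclusion of (6) implies $\|y-c\|\le\|x^k-c\|$.

**Step 2 (A constraint qualification must fail)** We claim that there are no $p\in\Gamma\cap\operatorname{int}B$ and $q\in C$ with

$$\langle\nabla h_j(p),q-p\rangle<0\qquad\text{for all }j\in J. \tag{7}$$

In particular, this will show that $J\neq\emptyset$.

Suppose that (7) holds. For a sufficiently large constant $M$, every $y=x^{k+1}$ near $p$ and every $z\in\Omega_{k+1}\cap B$ with $z\ne y$, inequality (4) shows that (5) applies to

$$w=z-y+M\|z-y\|^2(q-y).$$

Thus $\langle y-x^k,z-y\rangle\ge-2RM\|z-y\|^2\|y-x^k\|$. Take $\delta$ from Lemma 2. If $r$ is small and $y,z\in B[p,r]$, the Cauchy–Schwarz inequality gives

$$\|z-y\|\le\|z-x^k\|+\delta\|y-x^k\|. \tag{8}$$

By (3) and (8), Lemma 2 applies to every block $x^i,\dots,x^l$ contained in $B[p,r]$. Summing (8) with $z=p$, we obtain

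$$\|x^l-p\|\le\|x^i-p\|+\tfrac14\|x^l-x^i\|.$$

Hence $\|x^l-p\|\le2\|x^i-p\|$, and (3) gives $\|x^{l+1}-p\|\le4\|x^i-p\|$. If $\|x^i-p\|\le r/4$, this bound holds for all $l\ge i$ by induction. Since $p$ is a cluster point, $x^k\to p$, a contradiction.

**Step 3 (An arc of cluster points)** Let $p\in\Gamma\cap\operatorname{int}B$. By Step 2 and convex separation, there are $\mu_j\ge0$, not all zero, such that

$$\sum_j\mu_j\langle\nabla h_j(p),q-p\rangle\ge0\qquad(q\in C).$$

Each $h_j$ is constant on $\Gamma\cap B$. By (4), the 2-positive form $Q=\sum_j\mu_jQ_j$ therefore satisfies $Q(z-p)\le0$ for all $z\in\Gamma\cap B$. If $v$ is a unit eigenvector for its least eigenvalue, then $Q(w)\le0$ implies $|\langle v,w\rangle|\ge\|w\|/\sqrt2$. Consequently, some $e$ in a fixed finite $1/5$-net of the unit sphere satisfies

$$|\langle e,z-p\rangle|\ge\tfrac12\|z-p\|\qquad(z\in\Gamma\cap B). \tag{9}$$

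For each $e$, condition (9) defines a relatively closed subset of $\Gamma\cap\operatorname{int}B$. These finitely many subsets cover it, so one has nonempty relative interior. We obtain $e$, a point $p\in\Gamma$ and a ball $B[p,2r]\subset\operatorname{int}B$ such that $\langle e,\cdot\rangle$ is injective on $K=\Gamma\cap B[p,2r]$, with a 2-Lipschitz inverse.

Decrease $r$ so that infinitely many iterates lie outside $B[p,r]$. Choose $i_\nu\to\infty$ with $x^{i_\nu}\to p$, and let $l_\nu$ be the first later index with $x^{l_\nu}\notin B[p,r]$. Call $x^{i_\nu},\dots,x^{l_\nu}$ the $\nu$th *excursion*. By (3), it lies in $B[p,2r]$. Passing to a subsequence and changing the sign of $e$ if necessary, we may assume that

$$x^{l_\nu}\to p'\in K,\qquad\langle e,p\rangle<\langle e,p'\rangle.$$

The largest distance from a point of the $\nu$th excursion to $K$ tends to zero. By (3), so does its largest step. Thus $\langle e,\cdot\rangle$ takes on $K$ every value between $\langle e,p\rangle$ and $\langle e,p'\rangle$. Its inverse is a Lipschitz curve, and is differentiable at some interior value.

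Translate the corresponding point to the origin and rescale the parameter. We obtain a curve $\gamma$ in $K$, defined near $0$, and a linear functional $\pi$, injective on $K$, with

$$\gamma(0)=0,\quad \|\gamma'(0)\|=1,\quad\pi(\gamma(t))=t,\quad\|\pi\|\le2,\quad\pi(p)<0<\pi(p').$$

Write $\tau=\gamma'(0)$.

**Step 4 (A trapping family of balls)** For $0<\eta\le1/8$ and $t<0$ near zero, put

$$B_\eta(t)=B\Big[\frac{\gamma(t-s)+\gamma(t+s)}2,\ s\Big],\qquad s=\eta|t|.$$

We claim that, for some $\eta$ and some $r_1>0$,

$$-r_1\le t<0,\quad x^k\in B_\eta(t)\quad\Longrightarrow\quad x^{k+1}\in\bigcup_{2t\le t'\le t/2}B_\eta(t'). \tag{10}$$

Otherwise, for every $\eta$ there are violations with $t$ arbitrarily close to zero. Choose violations $(\eta_\nu,t_\nu,k_\nu)$ with $\eta_\nu\to0$ and $t_\nu\to0$, and put $s_\nu=\eta_\nu|t_\nu|$. By differentiability at $0$, we can arrange that

$$\sup_{|t|\le4|t_\nu|}\|\gamma(t)-t\tau\|=o(s_\nu).$$

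Rescale by $x\mapsto(x-t_\nu\tau)/s_\nu$. For fixed $u\in\mathbb R$, the point $\gamma(t_\nu+us_\nu)$ then tends to $u\tau$, and the ball $B_{\eta_\nu}(t_\nu+us_\nu)$ tends to $B[u\tau,1]$.

By (3), along a subsequence the rescaled points $x^{k_\nu}$ and $x^{k_\nu+1}$ have limits $X$ and $Y$, with $\|X\|\le1$. Write $Y=u\tau+Y'$, where $Y'\perp\tau$, and put $d=\|Y'\|$. The failure of (10) implies $d\ge1$.

Since $Y'$ and $d\tau$ are orthogonal and have equal length, $Q_j(Y')+Q_j(d\tau)>0$ for all $j$. For each sufficiently small real $\zeta$ and all large $\nu$, we can therefore apply (6) to

$$z_\pm=\gamma\big(t_\nu+(u+\zeta\pm d)s_\nu\big). \tag{11}$$

In the limit we get $\langle Y-X,\zeta\tau-Y'\rangle\ge0$. Taking $\zeta=0$ gives $d^2\le\langle X,Y'\rangle\le d$, so $d=1$ and $X=Y'$. The inequality now reads $u\zeta\ge0$ for both signs of $\zeta$, so $u=0$.

Thus, for $\zeta=0$, the midpoint of the points (11) is exactly the center of $B_{\eta_\nu}(t_\nu)$. By (6), $x^{k_\nu+1}$ belongs to this ball for large $\nu$. This contradiction proves (10).

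**Step 5 (Convergence)** Decrease $r_1$ so that $\pi(p)<-r_1$ and $\gamma(-r_1/2)\in\operatorname{int}B_\eta(-r_1/2)$. The latter is possible by differentiability at $0$.

In each excursion, take the last iterate with $\pi\le-r_1/2$. These iterates tend to $\gamma(-r_1/2)$, so they eventually lie in $B_\eta(-r_1/2)$.

On $B_\eta(t)$ we have $\pi\le3t/4<0$. If a later iterate of the excursion lies in $B_\eta(t)$, then $-r_1/2<3t/4$, so (10) applies again. By induction, $\pi(x^{l_\nu})<0$ for large $\nu$. This contradicts $\pi(p')>0$. Hence $x^k\to\hat x$.

**Step 6 (Criticality)** Let $\lambda_k\le b$ and suppose that $\hat x$ is not Pareto critical. Then the algorithm never stops. A short move from $\hat x$ in a feasible common descent direction gives $z\in\mathcal D$ with

$$f_i(z)+\tfrac b2\|z-\hat x\|^2<f_i(\hat x)\qquad\text{for all }i.$$

For large $k$ we have $z\in\Omega_k$ and $F_k(z)\prec F(\hat x)\preceq F_k(x^{k+1})$, which is impossible. □

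### 4.2 Failure of two-convexity

We first construct a planar spiral around a segment. We then show how to make the proximal method follow a suitable curve on a level set. The proof of Theorem 3 combines the two constructions.

**Lemma 3** *Let $0<\delta\le1$. There are $\eta>0$, a positive locally bounded function $\mu$, and a bounded unit-speed curve $\beta:[0,\infty)\to\mathbb R^2$ with locally Lipschitz derivative and limit set $[-1,1]\times\{0\}$, with the following property. For $t\ge0$, $u>0$ and $w=\beta(t+u)-\beta(t)$,*

$$\langle\beta'(t),w\rangle+\mu(t)\big(w_1w_2+\delta\|w\|^2\big)\ge\eta\|w\|,\qquad \|w\|\ge\frac{\eta\min\{u,1\}}{\mu(t)}. \tag{12}$$

*Proof* Put $\rho=\delta/20$, $a_j=1+2^{-j}$ and $d_j=\rho^{j+1}$ for $j\ge0$. Consider the arc in the upper half-plane from $(-a_j,0)$ to $(a_{j+1},0)$ made of a quarter circle of radius $d_j$, a horizontal segment at height $d_j$, and another such quarter circle. Let $A_j$ be this arc for even $j$, and its image under $z\mapsto-z$ for odd $j$.

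Concatenating these arcs gives a curve $\beta$ with the required regularity and limit set. Put $\mu=1/d_j$ on $A_j$. We will use

$$a_{j+1}-a_{j+2}\ge(1+4/\delta)d_j. \tag{13}$$

By symmetry, assume that $x=\beta(t)\in A_j$ with $j$ even. Write $d=d_j$ and $z=\beta(t+u)$. For some $\theta\in[-\pi/2,\pi/2]$ we have $\beta'(t)=(\cos\theta,-\sin\theta)$ and $x_2=d\cos\theta$. Hence

$$E:=\langle\beta'(t),w\rangle+\frac1d\Big(w_1w_2+\frac\delta2\|w\|^2\Big)=\frac{w_1z_2}d-w_2\sin\theta+\frac\delta{2d}\|w\|^2.$$

We first show that $E\ge0$. Since $|z_2|\le d$, this is clear if $\|w\|\ge4d/\delta$. Assume that $\|w\|<4d/\delta$. If $\theta<0$, then (13) forces $z\in A_j$. There are therefore three cases.

(a) *$z\in A_j$.* The subarc from $x$ to $z$ meets at most one quarter circle, so it is monotone in both coordinates. We have $w_1\ge0$, $z_2\ge0$ and $w_2\sin\theta\le0$. Thus $E\ge0$.

(b) *$z\notin A_j$ and $0\le\theta\le\pi/6$.* Here $|z_2|\le\rho d$ and $w_2\le-d/2$. Thus $E\ge(\delta/4-\rho)\|w\|\ge0$.

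(c) *$z\notin A_j$ and $\theta>\pi/6$.* By (13), $z\in A_{j+1}$. Hence $z_2\le0$ and $w_1\le d(1-\sin\theta)\le d\sin\theta$. Thus $E\ge(z_2-w_2)\sin\theta=x_2\sin\theta\ge0$.

Set $\eta=\delta\rho/4$. If $\|w\|\ge\rho d/2$, both inequalities in (12) follow at once.

If $\|w\|<\rho d/2$, we are in case (a) or (c). In case (a), $u\le|w_1|+|w_2|$. In case (c), $z$ lies on the first quarter circle of $A_{j+1}$, so $u\le\frac\pi2(x_2+|z_2|)=\frac\pi2|w_2|$. In both cases $u\le2\|w\|<\rho d$, which gives the second inequality in (12).

The curvature between $x$ and $z$ is at most $1/(\rho d)$. Therefore $\langle\beta'(t),w\rangle\ge u\cos1\ge\|w\|/2$. Since $|w_1w_2|/d\le\|w\|/4$, the first inequality follows too. □

**Proposition 2** *Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $C^2$ near a closed ball $B$, with $\langle\nabla g,e\rangle>0$ on $B$ for some unit vector $e$. Let $\gamma:[0,\infty)\to\{g=0\}$ be a unit-speed curve with locally Lipschitz derivative, contained in a compact subset of $\operatorname{int}B$. Suppose that there are locally bounded functions $\mu\ge0$ and $M_0>0$ such that $P(t)=\gamma'(t)+\mu(t)\nabla g(\gamma(t))$ satisfies*

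$$\langle P(t),\gamma(t+u)-\gamma(t)\rangle\ge\frac{\min\{u,1\}}{M_0(t)}\qquad(t\ge0,\ u>0). \tag{14}$$

*Then, for each $\alpha>0$, there are a convex coercive $f\in C^1(\mathbb R^n)$ and a sequence $\{x^k\}\subset B$ such that:*

1. *the cluster set of $\{x^k\}$ is the limit set $\Gamma$ of $\gamma$;*
2. *$f(x^k)=g(x^k)$, and these values decrease strictly to zero;*
3. *$\nabla f(x^k)$ and $\nabla g(x^k)$ are linearly independent;*
4. *$x^{k+1}$ is the unique minimizer on $\mathbb R^n$ of $\max\{f,g\}+\frac\alpha2\|\cdot-x^k\|^2$.*

*Proof* Rescaling the objectives, we may assume that $\alpha=1$. The construction depends on a nondecreasing function $\Lambda:[0,\infty)\to[1,\infty)$. We impose finitely many lower bounds on $\Lambda$. Each is a locally bounded function independent of $\Lambda$, so they can all be met.

**Step 1 (The sequence)** Choose integers $q_j\ge2j\Lambda(j+1)$ and define

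$$\sigma(t)=\sum_{j\ge1}\frac{2^{-j}}{q_j}\max\{1-t/j,0\}^{q_j},\qquad\phi(t)=\int_t^\infty\sigma(s)\,ds.$$

Then $\sigma$ is positive and $C^1$, and termwise differentiation gives

$$\Lambda(t+1)\sigma(t)\le-\sigma'(t)\le1. \tag{15}$$

In particular, $\phi\le\sigma\le1/\Lambda$, and both functions tend to zero.

If $\Lambda(0)$ is large, there is a unique small $\psi(t)>0$ with

$$g(\gamma(t)+\psi(t)e)=\phi(t).$$

The function $\psi$ is $C^1$. Differentiating and using $\langle\nabla g(\gamma),\gamma'\rangle=0$, we get $|\psi|+|\psi'|\le c_0\sigma$, where $c_0$ is independent of $\Lambda$.

Put $t_{-1}=0$ and define $t_k$ by $t_k-\sigma(t_k)=t_{k-1}$. This equation has a unique solution because $\sigma$ is decreasing. Set

$$\sigma_k=\sigma(t_k),\qquad x^k=\gamma(t_k)+\psi(t_k)e.$$

Positivity of $\sigma$ implies $t_k\to\infty$. Also $t_k-t_{k-1}\to0$ and $\psi(t_k)\to0$, which proves assertion 1.

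**Step 2 (The gradients)** For $k\ge0$ put $\theta_k=\mu(t_k)\sigma_k$, and require $\Lambda$ to be large enough that $\theta_k\le1/2$. Define $\xi^k=-\sigma_kP_k$ by

$$(1-\theta_k)\xi^k+\theta_k\nabla g(x^k)+x^k-x^{k-1}=0. \tag{16}$$

Below, $M\ge1$ denotes a locally bounded function of $t_k$, independent of $\Lambda$, which may be enlarged from line to line.

Let $l\ne k$ and $u=t_l-t_k$. By (15), $\sigma_k\le2\sigma_{k+1}$. Hence $\sigma_k\le2|u|$, and $\sigma\le3|u|$ between $t_k$ and $t_l$. The regularity of $\gamma$ and the bound on $\psi'$ give

$$\|x^l-x^k-u\gamma'(t_k)\|\le Mu^2. \tag{17}$$

Taking $l=k-1$ and using (16), we obtain $\|P_k-P(t_k)\|\le M\sigma_k$.

Put $D=\langle P_k,x^l-x^k\rangle$. For $u>0$, this differs from the left side of (14), at $t=t_k$, by at most $M\sigma_k\min\{u,1\}$. Also $\langle P(t_k),\gamma'(t_k)\rangle=1$. Thus, for $\Lambda$ large enough,

$$|D-u|\le Mu^2,\qquad|D|\le M,\qquad D\ge\frac{\min\{u,1\}}M\quad\text{if }u>0. \tag{18}$$

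Fix $M$ so that these bounds hold and $\|P_k\|\le M$. Require $\Lambda(t_k)\ge6M^2(1+t_k)$. Then $\xi^k\to0$.

**Step 3 (Convex interpolation)** Suppose that $u>0$. Considering $u\le1/(2M)$ and $u\ge1/(2M)$ separately in (18) gives $D\ge u/(1+2M^2u)$. By (15),

$$\sigma(t_k+s)\le\sigma_ke^{-6M^2s}\le\sigma_k(1+3M^2s)^{-2}\qquad(s\geq0).$$

Consequently,

$$\phi(t_k)-\phi(t_l)\le\frac{\sigma_ku}{1+3M^2u}<\frac{\sigma_ku}{1+2M^2u}\le\sigma_kD. \tag{19}$$

If $u<0$, put $v=\min\{|u|,1\}$. Then (15) and (18) give

$$\phi(t_l)-\phi(t_k)\ge\sigma_k\Big(v+\frac{\Lambda(t_k)}2v^2\Big)>\sigma_k(v+Mv^2)\ge-\sigma_kD.$$

We have proved that

$$g(z)>g(x^k)+\langle\xi^k,z-x^k\rangle \tag{20}$$

for $z=x^l$, $l\ne k$. The middle inequality in (19) remains strict as $u\to\infty$, so (20) also holds for $z\in\Gamma$.

Let $K=\{x^k:k\ge0\}\cup\Gamma$. Define $G(x^k)=\xi^k$ and $G=0$ on $\Gamma$. The set $K$ is compact and $G$ is continuous. Moreover, $g=0$ on $\Gamma$ and $g(x^k)>0$. Together with (20), this shows that Theorem 1 applies to $g|_K$ and $G$.

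The resulting extension is nonnegative, because its value and gradient vanish on $\Gamma$. Adding $d_B^2$ gives a convex coercive $C^1$ function $f\ge0$ with

$$f(x^k)=g(x^k)=\phi(t_k),\qquad\nabla f(x^k)=\xi^k.$$

This proves assertion 2.

**Step 4 (The subproblems)** The vectors $(x^k-x^{k-1})/\sigma_k$ and $\nabla g(x^k)$ are within $M\sigma_k$ of $\gamma'(t_k)$ and $\nabla g(\gamma(t_k))$, respectively. The latter vectors are orthogonal, with norms bounded away from zero. For large $\Lambda$, the former are therefore linearly independent. By (16), assertion 3 follows.

Finally, require $\theta_k\max_B\|\nabla^2g\|<1$. The function

$$(1-\theta_k)f+\theta_kg+\tfrac12\|\cdot-x^{k-1}\|^2$$

is then strictly convex on $B$, and its gradient vanishes at $x^k$ by (16). It is a lower bound for $\max\{f,g\}+\frac12\|\cdot-x^{k-1}\|^2$, with equality at $x^k$. Hence $x^k$ is the unique minimizer of the latter function on $B$.

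The minimum is at most a constant times $1/\Lambda(0)$. Outside $B$, the function is bounded below by a fixed positive constant, because $f\ge0$ and the iterates stay away from $\partial B$. Taking $\Lambda(0)$ large proves assertion 4. □

**Theorem 3** *Let $n\ge3$. Let $g:\mathbb R^n\to\mathbb R$ be locally Lipschitz and $C^2$ near $p\in\operatorname{int}\mathcal D$, with $\nabla g(p)\ne0$ and $\kappa_g(p)<0$. Fix $\lambda>0$ and a neighborhood $V$ of $p$.*

*There is a convex coercive $f\in C^1(\mathbb R^n)$ such that Algorithm 1, with*

$$F=(f,g),\qquad\lambda_k=\lambda,\qquad\varepsilon^k=(1,1)/\sqrt2,$$

*admits a bounded sequence in $V$ whose cluster set is a nondegenerate arc. For every $k$, the point $x^{k+1}$ is the unique minimizer of the larger component of $F_k$, and $F_k(x^{k+1})\prec F(x^k)$.*

*Proof* We may assume that $g(p)=0$. There is a plane orthogonal to $\nabla g(p)$ on which the form $-\frac12\nabla^2g(p)$ has positive trace. In a suitable orthonormal basis $e_1,e_2$ of this plane, the form is $A\|w\|^2+A'w_1w_2$, with $A>0$ and $A'\ge0$. Put $b=A+A'$ and $\delta=A/(4b)$. Then

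$$A\|w\|^2+A'w_1w_2\ge b\big(w_1w_2+2\delta\|w\|^2\big). \tag{21}$$

Let $e=\nabla g(p)/\|\nabla g(p)\|$. Choose a closed ball $B\subset V\cap\operatorname{int}\mathcal D$, centered at $p$, near which $g$ is $C^2$ and $\langle\nabla g,e\rangle>0$. The implicit function theorem gives a $C^2$ map

$$\Phi(y)=p+y_1e_1+y_2e_2+\chi(y)e,\qquad\chi(0)=0,\quad\nabla\chi(0)=0,$$

with $g\circ\Phi=0$ near $0\in\mathbb R^2$. Take $\beta,\mu,\eta$ from Lemma 3 and put $\gamma(t)=\Phi(r\beta(t))$, with $r>0$ small. Let $T(t)$ be its unit tangent.

Write $w=\beta(t+u)-\beta(t)$ and $W=\gamma(t+u)-\gamma(t)$. As $r\to0$, uniformly in $t$ and $u$,

$$W=r(w_1e_1+w_2e_2)+o(r\|w\|),\qquad T(t)=\beta_1'(t)e_1+\beta_2'(t)e_2+o(1).$$

Since $g$ vanishes at both ends of this chord, we also have, uniformly,

$$\langle\nabla g(\gamma(t)),W\rangle=-\tfrac12\langle\nabla^2g(p)W,W\rangle+o(\|W\|^2).$$

By (21), for small $r$,

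$$\langle T(t),W\rangle\ge r\langle\beta'(t),w\rangle-\tfrac{r\eta}2\|w\|,\qquad
\langle\nabla g(\gamma(t)),W\rangle\ge r^2b\big(w_1w_2+\delta\|w\|^2\big).$$

Now (12) yields

$$\Big\langle T(t)+\frac{\mu(t)}{rb}\nabla g(\gamma(t)),W\Big\rangle\ge\frac{r\eta}2\|w\|\ge\frac{r\eta^2}{2\mu(t)}\min\{u,1\}.$$

The speed of $\gamma$ lies between $r$ and $2r$. After parametrization by arc length, $\gamma$ therefore satisfies the hypotheses of Proposition 2. Apply it with $\alpha=\lambda/\sqrt2$.

By assertion 3, the stopping rule never applies. By assertions 2 and 4, $x^{k+1}$ belongs to $\Omega_k$ and is weakly Pareto for $F_k$. Comparing $x^{k+1}$ with $x^k$ in assertion 4, and using $f=g$ at both points, gives $F_k(x^{k+1})\prec F(x^k)$. The cluster set is $\Phi([-r,r]\times\{0\})$. □

**Remark 1** The parameters in Theorem 3 satisfy the bounds of [6, Theorem 3], and $\Omega_0$ is compact. Every move is strictly worthwhile for both agents. Thus worthwhile moves with quadratic costs need not converge, even when one objective is convex and the other is a quadratic polynomial.

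### 4.3 The threshold

The boundary case includes affine functions, which have $\kappa_g=0$ and are covered by Theorem 2. The next example shows that $\kappa_g>0$ nevertheless cannot be replaced by $\kappa_g\ge0$. It uses a spiraling function of the type found in [1,16].

**Example 1** Use polar coordinates $(r,\theta)$ in the $(x_1,x_2)$-plane. For $r>1$ put

$$s=\frac1{r-1},\qquad a=\frac{r^2s^4}{1+r^2s^4},\qquad U=s-a\sin(s-\theta),\qquad h=e^{-U^6}.$$

Set $h=0$ for $r\le1$. Then $g(x)=x_3+h(x_1,x_2)$ is $C^\infty$ on $\mathbb R^3$ and has no critical points.

As $r\downarrow1$, we have $U\sim s$, $U_s+U_\theta\to1$ and $\|\nabla^2U\|=O(s^4)$, uniformly in $\theta$. In particular, $\|\nabla U\|$ is bounded away from zero. The trace of $\nabla^2g$ on $\nabla g^\perp$ equals

$$h\left[\frac{(36U^{10}-30U^4)\|\nabla U\|^2}{1+\|\nabla h\|^2}+O(s^9)\right],$$

which is positive for $r>1$ close to $1$. Thus $\kappa_g\ge0$ on some solid cylinder $\mathcal D=\{r\le r_0\}$ with $r_0>1$.

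On the spiral $\theta=s\ge1$, the gradient flow of $U$ satisfies $\dot s=s^4(1-a)=a/r^2=\dot\theta$. So this spiral is a descent trajectory of $h$. Its lift $\gamma$ to $\{g=0\}$ has tangent direction $(-\nabla h,\|\nabla h\|^2)$. Adding $\nabla g=(\nabla h,1)$ to this vector gives a positive multiple of $(0,0,1)$. Since the third coordinate of $\gamma$ has positive derivative, (14) holds.

Apply Proposition 2 and discard finitely many terms. As in Theorem 3, we obtain a convex $f$ and a sequence of Algorithm 1 for $(f,g)$ in $\mathcal D$ whose cluster set is a circle.

Call $g$ *admissible on $\mathcal D$* if every bounded sequence of Algorithm 1 converges whenever one objective is $g$ and all the others are quasiconvex. Our theorems determine exactly when this property is stable under perturbation.

**Corollary 1** *Let $\mathcal D$ be compact with nonempty interior, and let $g\in C^2(\mathbb R^n)$ have no critical point in $\mathcal D$. If $n=2$, then $g$ is admissible. If $n\ge3$, the following are equivalent:*

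1. *every $C^2$ function sufficiently close to $g$ in the $C^2$ norm on $\mathcal D$ is admissible;*
2. *$\kappa_g>0$ on $\mathcal D$.*

*Proof* The planar assertion follows from Lemma 1 and Theorem 2. The same results show that condition 2 implies condition 1, because condition 2 persists under small $C^2$ perturbations.

If $\kappa_g(p)\le0$ at some $p\in\mathcal D$, consider $g-\epsilon\|\cdot-p\|^2$ with small $\epsilon>0$. This function has $\kappa<0$ at $p$, hence at nearby interior points of $\mathcal D$. By Theorem 3, it is not admissible. □

For the distance objectives of the compromise problem, the threshold can be explicit.

**Corollary 2** *Let $\mathcal D=\mathbb R^3$. Suppose that each objective is either quasiconvex or the distance to a circle of radius one, with at least one of the latter kind. If $x^0$ is at distance less than $1/2$ from each circle, every sequence of Algorithm 1 starting at $x^0$ converges. The constant $1/2$ cannot be increased, even with one circle and one convex objective.*

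*Proof* Let $S$ be one of the circles and let $r$ denote the distance to its axis. For $r>0$, the Hessian of $\frac12d_S^2$ has eigenvalues $1$, $1$ and $1-1/r$, in the radial, axial and angular directions. It is 2-positive exactly when $r>1/2$. The set $\Omega_0$ is compact and contained in $\{d_S<1/2\}$, so Theorem 2 applies.

For sharpness, take $p$ in the plane of $S$ with $0<r<1/2$. The tangent plane of the level set is spanned by the axial and angular directions. Hence $\kappa_{d_S}(p)$ has the sign of $2-1/r<0$. Since $d_S(p)=1-r$ can be arbitrarily close to $1/2$, Theorem 3 proves the last assertion. □

## 5 Final remarks

For $C^2$ objectives without critical points, the full convergence theorem of [6] extends to strictly two-convex level sets. It cannot be extended to any such objective that violates two-convexity at an interior feasible point. The number two enters the positive result through (6), which uses a pair of cluster points seen at nearly a right angle. It enters the counterexample because the spiral needs only one tangent plane on which the Hessian has negative trace.

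Some questions remain open. We have not classified the individual functions with $\min_{\mathcal D}\kappa_g=0$, among which both behaviors occur. Theorem 3 provides a $C^1$ convex companion and one nonconvergent run of the max-scalarized method. We do not know whether, for smooth $g$, the companion can always be taken $C^\infty$, or whether nonconvergence can always be arranged on an open set of starting points.

## References

1. P.-A. Absil, R. Mahony, and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 16 (2005), pp. 531–547.
2. H. C. F. Apolinário, E. A. Papa Quiroz, and P. R. Oliveira, A scalarization proximal point method for quasiconvex multiobjective minimization. J. Global Optim., 64 (2016), pp. 79–96.
3. H. Attouch and J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program., 116 (2009), pp. 5–16.
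4. D. Azagra and C. Mudarra, Whitney extension theorems for convex functions of the classes $C^1$ and $C^{1,\omega}$. Proc. London Math. Soc., 114 (2017), pp. 133–158. Theorem number as in arXiv:1507.03931.
5. G. C. Bento, J. X. Cruz Neto, J. O. Lopes, B. S. Mordukhovich, and P. R. Silva Filho, A refined proximal algorithm for nonconvex multiobjective optimization in Hilbert spaces. arXiv:2403.09922 (2024).
6. G. C. Bento, J. X. Cruz Neto, G. López, A. Soubeyran, and J. C. O. Souza, The proximal point method for locally Lipschitz functions in multiobjective optimization. Optimization Online (2016). Revised version in SIAM J. Optim., 28 (2018), pp. 1104–1120. Theorem numbers refer to the preprint.
7. G. C. Bento, J. X. Cruz Neto, and A. Soubeyran, A proximal point-type method for multicriteria optimization. Set-Valued Var. Anal., 22 (2014), pp. 557–573.
8. J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Amer. Math. Soc., 362 (2010), pp. 3319–3363.
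9. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization. Math. Program., 195 (2022), pp. 553–603.
10. H. Bonnel, A. N. Iusem, and B. F. Svaiter, Proximal methods in vector optimization. SIAM J. Optim., 15 (2005), pp. 953–970.
11. A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal., 25 (2015), pp. 1211–1239.
12. A. Daniilidis, R. Deville, and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves. J. Optim. Theory Appl., 182 (2019), pp. 81–109.
13. F. R. Harvey and H. B. Lawson, $p$-convexity, $p$-plurisubharmonicity and the Levi problem. Indiana Univ. Math. J., 62 (2013), pp. 149–169.
14. G. Huisken and C. Sinestrari, Mean curvature flow with surgeries of two-convex hypersurfaces. Invent. Math., 175 (2009), pp. 137–221.
15. P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata, 38 (1991), pp. 211–227.
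16. J. Palis and W. de Melo, Geometric Theory of Dynamical Systems. Springer, New York (1982).
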